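# Batch Averaging Hides the Finite Sum: Lower Bounds for Distributed Stochastic Second-Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the error bound of the distributed stochastic second-order proximal method St-SoPro can be lowered. Each of $N$ agents holds $C$ sample losses. At every iteration it sees the average of a fresh random batch of $G<C$ of them, but neither the indices nor the individual gradients. Let $B=\binom CG$ and $\tau=(C-G)/(CG)$. On scalar quadratics with curvature $\mu$ and gradient variance at most $\sigma^2$, we show that every such method has worst-case mean squared error $\Omega(\tau\sigma^2/(\mu^2NT))$ after $T$ iterations, provided $NT\le10^{-4}B^{2/5}$. Unlimited memory, communication and Hessian information do not help. This horizon is exponential in $\min\{G,C-G\}$, whereas about $C^2$ single-sample queries are known to remove the noise altogether. When $\min\{G,C-G\}\to\infty$ and $NT=o(B^{2/5})$, the optimal leading constant is $1$. For smooth convex losses with a restricted strongly convex sum, St-SoPro with sufficiently large damping matches the resulting trade-off between rate and error floor up to a universal constant. This supplies a factor $1/N$ that its published bound lacks.

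## I. Introduction

Distributed stochastic methods let a network of agents fit a model while each agent processes only a small batch of its data at a time. With constant parameters they typically converge linearly to an error floor. This holds for first-order schemes such as stochastic gradient tracking [3]. Qiu, Zhu, Ou and Lu [1] prove it for St-SoPro, a subsampled version of the second-order method SoPro [2]. Their floor is proportional to $\tau\sigma^2$, where $\tau$ accounts for drawing $G$ of $C$ samples without replacement.

It is not clear that such a floor is necessary. The classical lower bounds for stochastic optimization [5], [6] do not restrict the noise to a fixed finite dataset. On a finite sum, methods that use sample indices can converge linearly to the exact solution [7]. Even the indices are dispensable. Arjevani [8] showed that $\Omega(C^2)$ anonymous single-sample queries are needed for high accuracy, and Arjevani, Daniely, Jegelka and Lin [9] showed that $O(C^2\log C)$ such queries recover the exact gradient with high probability. One might therefore expect that a better use of St-SoPro's batch gradients and Hessians would remove its floor in polynomial time.

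We show that this is impossible for large batches. For methods that see only batch averages, the $1/T$ error rate persists in the worst case for order $\binom CG^{2/5}$ queries, with the exact factor $\tau$. To our knowledge, the best earlier lower bounds on this horizon are polynomial in $C$ [8]. The estimator of [9] gives an upper bound of about $\binom CG^2$, so the horizon is determined up to a constant factor in the exponent. We also prove that heavily damped St-SoPro meets the lower bound up to a universal constant.

The hard dataset consists of random integers. Although it has only $C$ entries, the distribution of its batch sums is smooth on an exponentially fine lattice, so a small translation of the data is almost invisible. The second-moment calculation behind this resembles the proof that random subset sums are nearly uniform modulo an integer [10]. We need more than uniformity, since a Hellinger distance must be controlled in the tails as well. For this we use a discrete form of Glaeser's inequality [11]; related continuous estimates appear in [12], [13].

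Section II states the problem and Section III defines the class of methods. Section IV presents the results, Section V evaluates them at the parameter values of [1], and Section VI concludes. The proofs are in the Appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or $\ell_2$ norm, $A^\dagger$ is the pseudoinverse of $A$, and boldface vectors stack the agents' variables. For integers $1\le G<C$,

$$B=\binom CG,\qquad \tau=\frac{C-G}{CG},\qquad v=G^2\tau=\frac{G(C-G)}C .$$

## II. Problem Formulation

Agents $i=1,\dots,N$ on a connected undirected graph solve

$$\min_{x\in\mathbb R^d}\ \bar f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i=\frac1C\sum_{j=1}^Cl_{i,j}.\tag{1}$$

We regard the data as fixed and use the assumptions of [1], with the variance bound in its finite-population form.

**Assumption 1.** There are $M\ge\mu>0$ and $\sigma>0$ such that:

a) Every $l_{i,j}$ is convex, twice continuously differentiable and $M$-smooth.

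b) Problem (1) has a solution $x^\star$, and $\langle\nabla\bar f(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$.

c) $\frac1{C-1}\sum_j\|\nabla l_{i,j}(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

By c), the average gradient over a uniform $G$-subset has variance at most $\tau\sigma^2$ [14, Ch. 2].

Our lower bounds use only the subclass $\mathcal Q$ of scalar problems

$$l_{i,j}(x)=\tfrac\mu2x^2-c_{i,j}x$$

that satisfy c). These problems satisfy a) and b) with $M=\mu$. We say that the agents are *identical* if $c_{i,j}$ does not depend on $i$.

## III. Batch-Average Methods

At iteration $k$, each agent $i$ receives the function

$$\phi_i^k=\frac1G\sum_{j\in\mathcal G_i^k}l_{i,j}.$$

The sets $\mathcal G_i^k$ are uniform $G$-subsets of $\{1,\dots,C\}$, independent across agents and iterations, and they are not revealed. The agent may also obtain the Hessian of any sample loss at any point.

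A *batch-average method* is any rule that computes the iterates $x_i^T$ from this information for $k<T$ and from an independent random seed. Its memory, computation and communication are unrestricted. Its error is

$$\mathcal E_T=\frac1N\sum_{i=1}^N\mathbf E\|x_i^T-x^\star\|^2 .$$

St-SoPro is such a method. Let $W$ be the Kronecker product of a weighted graph Laplacian with $I_d$. Starting from $\sum_iq_i^0=0$, St-SoPro performs

$$\begin{aligned}\mathbf x^{k+1}&=\mathbf x^k-(h^k+D)^{-1}(\mathbf g^k+\beta W\mathbf x^k+\mathbf q^k),\\ \mathbf q^{k+1}&=\mathbf q^k+\beta W\mathbf x^{k+1}.\end{aligned}\tag{2}$$

Here $g_i^k=\nabla\phi_i^k(x_i^k)$, the block diagonal matrix $h^k$ holds the subsampled Hessians, and $D$ is a damping matrix.

The class also contains the mini-batch versions of [3], [4]. It excludes methods that select or record indices, make full passes, or read individual gradients within a batch.

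## IV. Complexity Analysis

Our main result is the following.

**Theorem 1.** Let $1\le G<C$ and $\mu,\sigma>0$.

a) Suppose $1\le NT\le10^{-4}B^{2/5}$. There are two problems in $\mathcal Q$, with identical agents and with solutions $\rho$ and $-\rho$, such that every batch-average method satisfies, on at least one of them,

$$\mathcal E_T\ \ge\ \frac{\rho^2}2\ \ge\ 10^{-5}\,\frac{\tau\sigma^2}{\mu^2NT}.\tag{3}$$

b) Suppose $B\ge10^{10}$. There is such a pair, independent of $T$, with $\rho^2\ge\tau\sigma^2/(4\mu^2B^{2/5})$ and the following property. For every batch-average method and every $T$, on at least one of the two problems,

$$\mathcal E_T\ \ge\ \rho^2\exp\!\big(-10^4NT/B^{2/5}\big).\tag{4}$$

*Proof:* See Appendices A and B.

Since $B\ge(C/r)^r\ge2^r$ with $r=\min\{G,C-G\}$, the horizon is exponential in $r$. It is exponential in $C$ even when every batch contains 99% of the data. By (4), exact linear convergence on $\mathcal Q$ requires a time constant of order at least $B^{2/5}/N$.

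The data in a) do not need excessive precision. Up to an affine change, they are integers of magnitude at most $5600NT$.

The small constant in (3) is an artifact of crude estimates, as the next theorem shows.

**Theorem 2.** Along any sequence with $\min\{G,C-G\}\to\infty$ and $1\le NT=o(B^{2/5})$,

$$\inf_{\text{batch-average methods}}\ \sup_{\mathcal Q}\ \mathcal E_T=(1+o(1))\,\frac{\tau\sigma^2}{\mu^2NT}.$$

*Proof:* See Appendix C.

The finite sum does eventually become visible. Take $N=1$, and let $n^\star$ be the least number of batches from which some method finds $x^\star$ exactly, with probability at least $0.9$, on every problem in $\mathcal Q$.

**Corollary 1.** $10^{-4}B^{2/5}<n^\star\le\lceil2B^2\ln(20B)\rceil$.

*Proof:* Suppose the lower bound fails. Round the method's output to the nearer of the points $\pm\rho$ in Theorem 1a). This gives error at most $0.4\rho^2$ on both problems, contradicting (3).

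The upper bound is the estimator of [9] applied to batches. The batch gradient at $0$ takes at most $B$ values, with probabilities that are multiples of $1/B$. By Hoeffding's inequality, rounding the empirical frequencies of $n$ draws recovers all these probabilities except with probability $2Be^{-n/(2B^2)}$. They determine $\nabla\bar f(0)=-\mu x^\star$. ∎

We next consider guarantees of the form proved in [1].

**Corollary 2.** Let $4\cdot10^4N/B^{2/5}\le\delta<1$. Suppose a batch-average method satisfies

$$\mathcal E_k\le2(1-\delta)^k\|x^\star\|^2+F$$

for all $k$ and all problems in $\mathcal Q$ with identical agents. Then

$$F\ge2\cdot10^{-6}\,\frac{\delta\tau\sigma^2}{N\mu^2}.$$

*Proof:* Apply (3) with $T=\lceil3/\delta\rceil\le4/\delta$. Since $2(1-\delta)^T<0.1$, we get $F\ge0.4\rho^2$. ∎

St-SoPro attains this floor under Assumption 1 alone. For $N\ge2$, let $\kappa=M/\mu$, and let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $W$.

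**Theorem 3.** Suppose Assumption 1 holds and $0<\delta\le1/(2400N\kappa^2\chi)$. Run (2) with $D=\alpha I$, $\alpha=\mu/(2\delta)$ and $\beta=\alpha/(2\lambda_{\max}(W))$. For Hessian batches of any size and all $k\ge0$,

$$\mathcal E_k\le2(1-\delta)^k\frac{\Phi_0}N+32\,\frac{\delta\tau\sigma^2}{N\mu^2}.\tag{5}$$

The initial error $\Phi_0$ is defined in Appendix D. If all $f_i$ coincide and $\mathbf x^0=\mathbf q^0=0$, then $\Phi_0/N=\|x^\star\|^2$.

*Proof:* See Appendix D.

For $\delta$ in the ranges of both Corollary 2 and Theorem 3, the best possible floor is therefore $\Theta(\delta\tau\sigma^2/(N\mu^2))$.

For comparison, [1, Theorem 1] gives the per-agent floor $\Gamma\tau\sigma^2/(\delta_s\beta\lambda_{\min}(R))$ at rate $\delta_s$, in the notation of that paper. There $\Gamma\ge2$, $R\succ\beta I/2$ and $\delta_s\le2\mu/\lambda_{\max}(R)$. That bound is thus at least $\delta_s\tau\sigma^2/(4\mu^2)$, with no factor $1/N$.

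## V. Numerical Illustration

The table evaluates Theorem 1a) at the sizes used in the experiments of [1]. It concerns worst-case data of these sizes, not the two datasets themselves.

| Sizes from | $N$ | $C$ | $G$ | $C^2$ | $B$ | (3) holds for $T$ up to |
|---|---|---|---|---|---|---|
| *a4a* | 20 | 239 | 80 | $5.7\cdot10^4$ | $\approx8\cdot10^{64}$ | $10^{20}$ |
| *mushrooms* | 10 | 600 | 80 | $3.6\cdot10^5$ | $\approx10^{101}$ | $10^{35}$ |

The column $C^2$ gives, up to a logarithm, the number of anonymous single samples that would reveal a local gradient exactly.

## VI. Conclusion

For methods that see only batch averages, a finite dataset is in the worst case as hard as an infinite one, apart from the factor $\tau$, for order $\binom CG^{2/5}$ queries. Within that horizon the error floor of heavily damped St-SoPro is optimal up to a constant.

We have not determined the exact exponent of the horizon, which lies between $2/5$ and $2$. For $G=1$ it equals $2$ [8], [9], so our lower bound is of interest for larger batches.

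## Appendix

### A. Smoothness of Batch Sums

For a finitely supported probability distribution $P$ on $\mathbb Z$, define

$$\mathcal I(P)=\sum_t\big(\sqrt{P(t+1)}-\sqrt{P(t)}\big)^2 .$$

For $f:\mathbb Z\to\mathbb R$ and an integer $R\ge1$, write

$$\Delta^2f(t)=f(t+1)-2f(t)+f(t-1),\qquad \|f\|_R^2=\sum_t(1+t^2/R^2)f(t)^2 .$$

The first lemma bounds $\mathcal I(P)$ without any lower bound on $P$.

**Lemma 1.** $\mathcal I(P)\le40\sqrt R\,\|\Delta^2P\|_R+8/R^2$.

*Proof:* Put $f=|\Delta^2P|$ and

$$\mathcal Mf(t)=\max_{1\le r\le R}\frac1r\sum_{u=0}^{r-1}f(t+u).$$

Consider a descending step $g=P(t)-P(t+1)>0$. It contributes at most $g^2/P(t)$ to $\mathcal I(P)$. For $1\le u\le R$,

$$P(t+u+1)-P(t+u)\le-g+u\,\mathcal Mf(t+1).$$

Summing over $u=1,\dots,r$ with $r\le R$ gives

$$0\le P(t+r+1)\le P(t)-(r+1)g+\tfrac12r(r+1)\,\mathcal Mf(t+1).$$

Take $r=\lceil2P(t)/g\rceil-1$, so that $1\le r<2P(t)/g\le r+1$. If $r\le R$, the display yields $g\le r\,\mathcal Mf(t+1)$. If $r>R$, then $g<2P(t)/R$. In both cases,

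$$g^2/P(t)\le2\,\mathcal Mf(t+1)+4P(t)/R^2.\tag{6}$$

The one-sided Hardy–Littlewood inequality [15] states that $\|\mathcal Mf\|\le2\|f\|$ for every nonnegative $f\in\ell_2$. Let $I_b=\{bR,\dots,(b+1)R-1\}$, and let $f_b$ be the restriction of $f$ to $I_b$. On $I_b$, the function $\mathcal Mf$ depends only on $f_b$ and $f_{b+1}$. Hence

$$\sum_{t\in I_b}\mathcal Mf(t)\le2\sqrt R\,(\|f_b\|+\|f_{b+1}\|).$$

On $I_b$, the weight $1+t^2/R^2$ is at least $1+b^2$ if $b\ge0$, and at least $1+(b+1)^2$ if $b<0$. The reciprocals of these bounds sum to at most $2+\pi<25/4$. By Cauchy–Schwarz, $\sum_b\|f_b\|\le\frac52\|f\|_R$, and so $\sum_t\mathcal Mf(t)\le10\sqrt R\,\|f\|_R$.

Summing (6) bounds the descending steps by $20\sqrt R\,\|f\|_R+4/R^2$. Reflecting $t\mapsto-t$ gives the same bound for the ascending steps. ∎

For $a\in\mathbb Z^C$, let $P_a$ be the law of $a(S)=\sum_{j\in S}a_j$, where $S$ is a uniform $G$-subset. Let $\bar a$ be the mean of $a$ and

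$$V(a)=\frac1{C-1}\sum_j(a_j-\bar a)^2 .$$

Then $a(S)$ has variance $vV(a)$.

Let $\pi_r$ be the law of $\mathrm{Bin}(2r,\frac12)-r$. It has mean $0$, variance $r/2$ and Fourier transform $\cos^{2r}(\theta/2)$. Also $\pi_r*\pi_{r'}=\pi_{r+r'}$.

**Lemma 2.** Let $G\le C/2$, and let $m$ be an integer such that $s=\sqrt{vm}$ satisfies $1\le s\le B^{1/5}$. Put $R=\lceil s\rceil$. If $a_1,\dots,a_C$ are independent with law $\pi_m$, then

$$\mathbf E\|\Delta^2P_a\|_R^2\le145\,s^{-5}.$$

*Proof:* Let $S,S'$ be independent uniform $G$-subsets and $J=|S\setminus S'|$. Since $\pi_0$ is the unit mass at $0$,

$$(\Delta^2P_a(t))^2=\mathbf E_{S,S'}\big[\Delta^2\pi_0(t-a(S))\,\Delta^2\pi_0(t-a(S'))\big].$$

Given $S$ and $S'$, the sums of $a$ over $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ are independent. Their laws are $\pi_{(G-J)m}$, $\pi_{Jm}$ and $\pi_{Jm}$. Conditioning on the first sum gives

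$$\mathbf E(\Delta^2P_a(t))^2=\mathbf E_J\sum_z\pi_{(G-J)m}(z)\,\big(\Delta^2\pi_{Jm}(t-z)\big)^2 .$$

The law $\pi_{(G-J)m}$ is centered. Its variance is at most $Gm/2\le s^2\le R^2$, because $G\le2v$. Multiplying by $1+t^2/R^2$ and summing over $t$, we obtain

$$\mathbf E\|\Delta^2P_a\|_R^2\le\mathbf E_J\Big[2\|\Delta^2\pi_{Jm}\|^2+s^{-2}\|t\,\Delta^2\pi_{Jm}\|^2\Big].\tag{7}$$

The event $J=0$ has probability $1/B$. It contributes at most $(12+2)/B\le14s^{-5}$.

For $r\ge1$, the transform of $-\Delta^2\pi_r$ is $\psi(\theta)=4\sin^2(\theta/2)\cos^{2r}(\theta/2)$, with

$$\psi'(\theta)=4\sin(\theta/2)\cos^{2r+1}(\theta/2)-4r\sin^3(\theta/2)\cos^{2r-1}(\theta/2).$$

On $[-\pi,\pi]$, the two products have the same sign and $\cos(\theta/2)\le e^{-\theta^2/8}$. Parseval's identity therefore gives

$$\|\Delta^2\pi_r\|^2\le\frac1{2\pi}\int_{\mathbb R}\theta^4e^{-r\theta^2/2}\,d\theta\le1.2\,r^{-5/2},$$

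$$\|t\,\Delta^2\pi_r\|^2\le\frac1{2\pi}\int_{\mathbb R}\Big(4\theta^2e^{-r\theta^2/2}+\frac{r^2}4\theta^6e^{-r\theta^2/4}\Big)d\theta\le19\,r^{-3/2}.$$

It remains to bound negative moments of $J$. We have $\Pr(J=j)=\binom Gj\binom{C-G}j/B$. Vandermonde's identity $\sum_{j\ge0}\binom{G+3}{j+3}\binom{C-G}j=\binom{C+3}G$ gives

$$\mathbf E\frac1{(J+1)(J+2)(J+3)}=\prod_{u=1}^3\frac{C+u}{(G+u)(C-G+u)}\le v^{-3}.$$

The last step uses $(G+u)(C-G+u)=vC+u(C+u)\ge v(C+u)$.

Thus $\mathbf E[J^{-3};J\ge1]\le24v^{-3}$. By Jensen's inequality,

$$\mathbf E[J^{-5/2};J\ge1]\le15v^{-5/2},\qquad \mathbf E[J^{-3/2};J\ge1]\le5v^{-3/2}.$$

Substituting in (7) yields $(14+36+95)s^{-5}$. ∎

**Lemma 3.** For all $1\le G<C$ we have $\frac12\le v\le B^{2/5}$. If $m$ is an integer with $1\le vm\le B^{2/5}$, there is $a\in\{-m,\dots,m\}^C$ with

$$V(a)\le m,\qquad \mathcal I(P_a)\le\frac{1400}{vm}.$$

*Proof:* Let $r=\min\{G,C-G\}$. Then $r/2\le v\le r$ and $B\ge\binom{2r}r\ge r^{5/2}$. The last inequality holds for $r=1,2$. From $r=2$ on, each increase of $r$ multiplies its left side by at least $3$ and its right side by at most $(3/2)^{5/2}<3$.

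Replacing $G$ by $C-G$ reflects and translates $P_a$, which leaves $\mathcal I(P_a)$, $v$ and $B$ unchanged. We may therefore assume $G\le C/2$.

Draw $a$ as in Lemma 2. Lemma 1, Jensen's inequality and $s\le R\le2s$ give

$$\mathbf E\,\mathcal I(P_a)\le(40\sqrt{290}+8)s^{-2}\le700s^{-2}.$$

Also $\mathbf EV(a)=m/2$. Hence some realization satisfies $s^2\mathcal I(P_a)/1400+V(a)/m\le1$. ∎

### B. Proof of Theorem 1

Put $n=NT$. Take $m$ and $a$ as in Lemma 3, let $s^2=vm$, and fix an integer $\ell\ge1$. Define two problems by

$$c_{i,j}^\pm=\frac\sigma{\sqrt m}\Big(a_j-\bar a\pm\frac\ell{2G}\Big).$$

Both belong to $\mathcal Q$, since $V(a)\le m$. Their solutions are $\pm\rho$, where

$$\rho^2=\frac{\sigma^2\ell^2}{4\mu^2G^2m}=\frac{\tau\sigma^2\ell^2}{4\mu^2s^2}.$$

All Hessians equal $\mu$, and a batch function is determined by the number $a(S)\pm\ell/2$. The method thus observes $n$ independent draws from one of two translates of $P_a$ that lie at distance $\ell$.

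By the triangle inequality, the square roots of these two laws are at squared $\ell_2$ distance at most $\ell^2\mathcal I(P_a)$. Their Hellinger affinity therefore satisfies

$$\mathcal A\ge1-700\ell^2/s^2 .$$

Let $p^\pm$ be the laws of the $n$ observations, and condition on the method's seed. For any estimate $\hat x$, pointwise minimization and then Cauchy–Schwarz give

$$\begin{aligned}\frac12\sum\big[p^+(\hat x-\rho)^2+p^-(\hat x+\rho)^2\big]&\ge2\rho^2\sum\frac{p^+p^-}{p^++p^-}\\&\ge\rho^2\Big(\sum\sqrt{p^+p^-}\Big)^2=\rho^2\mathcal A^{2n}.\end{aligned}$$

This applies to every agent's iterate. Hence $\mathcal E_T\ge\rho^2\mathcal A^{2n}$ on at least one of the two problems.

For a), choose $m=\lceil2800n/v\rceil\le5600n$. Then

$$2800n\le s^2\le\max\{v,5600n\}\le B^{2/5},$$

so Lemma 3 applies. Choose $\ell=\lfloor s/\sqrt{2800n}\rfloor\ge1$. Then $\mathcal A\ge1-1/(4n)$, which gives $\mathcal A^{2n}\ge1/2$. Moreover $\ell^2\ge s^2/(11200n)$, so $\rho^2/2\ge\tau\sigma^2/(89600\mu^2n)$.

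For b), choose $\ell=1$ and $m=\lfloor B^{2/5}/v\rfloor$, so that $B^{2/5}/2\le s^2\le B^{2/5}$. Then

$$\mathcal A\ge1-1400B^{-2/5}\ge\exp(-2800B^{-2/5}),$$

and (4) follows. ∎

### C. Proof of Theorem 2

Put $n=NT$. Averaging the linear coefficients of all $n$ batch functions gives an unbiased estimate of $x^\star$ with variance at most $\tau\sigma^2/(\mu^2n)$. This proves the upper bound.

For the lower bound, let $m=\lfloor B^{2/5}/v\rfloor$, $s^2=vm$ and $R=\lceil s\rceil$. We first find $a$ such that, with $\varsigma^2=vV(a)$,

$$\varsigma^2\sim s^2/2,\qquad\limsup\ \varsigma^2\,\mathcal I(P_a)\le\tfrac14.\tag{8}$$

As in Lemma 3, we may assume $G\le C/2$ for this step. Draw $a$ as in Lemma 2, and note that $\mathbf Ea_1^4\le m^2$ and $\mathbf E(G\bar a)^2\le s^2/2$. By Markov's inequality, each of

$$\|\Delta^2P_a\|_R^2\le580s^{-5},\qquad\sum_ja_j^4\le4Cm^2,\qquad(G\bar a)^2\le2s^2$$

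fails with probability at most $1/4$. In addition, $V(a)/m\to1/2$ in probability. We can thus fix realizations with all four properties. It suffices to prove (8) along subsequences on which $G\bar a/\varsigma$ converges, say to $c$.

Hájek's central limit theorem [16] states that $(a(S)-G\bar a)/\varsigma$ is asymptotically standard normal if, for every $\epsilon>0$, the terms with $|a_j-\bar a|>\epsilon\varsigma$ carry a vanishing fraction of $\sum_j(a_j-\bar a)^2$. Our fourth-moment bound makes this fraction $O(1/(\epsilon^2v))$, which tends to zero.

Let $p$ be the piecewise linear density with $p(t/\varsigma)=\varsigma P_a(t)$ for $t\in\mathbb Z$. By Cauchy–Schwarz and $\|\Delta^2P_a\|=O(s^{-5/2})$, its slopes at grid points $y,y'$ differ by $O(|y-y'|^{1/2})$. Since $p\ge0$ has integral $1$, both $p$ and its slopes are uniformly bounded. The Arzelà–Ascoli theorem and the central limit theorem then show that $p$ and its slopes converge locally uniformly to the $\mathcal N(c,1)$ density $\varphi$ and to $\varphi'$.

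Consequently, for fixed $K$, the steps with $|t|\le KR$ contribute at most

$$\int\frac{\varphi'^2}{4\varphi}+o(1)=\frac14+o(1)$$

to $\varsigma^2\mathcal I(P_a)$.

For the other steps, repeat the proof of Lemma 1. Only blocks with $|b|\ge K-2$ occur, and their reciprocal weights sum to $O(1/K)$. Also $\Pr(|a(S)|\ge KR)=O(K^{-2})$ by Chebyshev's inequality. These steps therefore contribute

$$\varsigma^2\Big[O(K^{-1/2})\sqrt R\,\|\Delta^2P_a\|_R+O(K^{-2}R^{-2})\Big]=O(K^{-1/2}).$$

Letting $K\to\infty$ proves (8).

Now consider the problems in $\mathcal Q$ given by

$$c_{i,j}=\frac\sigma{\sqrt{V(a)}}\Big(a_j-\bar a+\frac\ell G\Big),\qquad\ell\in\mathbb Z .$$

Their solutions are $\sigma\ell/(\mu G\sqrt{V(a)})$, so the task is to estimate $\ell$. We use a lattice version of the van Trees inequality [17].

Give $\ell$ the uniform prior on $\{1,\dots,K\}$, and let $\psi_\ell(y)^2$ be the joint probability of $\ell$ and the $n$ observations $y$. Let $\hat\ell(y)$ be an estimator with Bayes risk $\mathcal R$, again conditioning on the seed. Summation by parts and Cauchy–Schwarz give

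$$1=\sum_{\ell,y}(\hat\ell-\ell)(\psi_{\ell+1}^2-\psi_\ell^2)\le(2\sqrt{\mathcal R}+1)\Big(\sum_{\ell,y}(\psi_{\ell+1}-\psi_\ell)^2\Big)^{1/2}.$$

The last sum equals

$$2-2(1-1/K)\big(1-\mathcal I(P_a)/2\big)^n\le2/K+n\,\mathcal I(P_a).$$

Let $K\to\infty$. Since $n=o(\varsigma^2)$, (8) shows that the worst-case risk for $\ell$ is at least $(1-o(1))\varsigma^2/n$. Multiplying by $\sigma^2/(\mu^2G^2V(a))$ completes the proof. ∎

### D. Proof of Theorem 3

We separate the network average from the disagreement, as is usual for first-order methods [3], [4], and treat the Hessian term as a perturbation.

Put $\gamma=1/\alpha$, $\nu=\tau\sigma^2$ and $A=\gamma\beta W$. The nonzero eigenvalues of $A$ lie in $[\frac1{2\chi},\frac12]$. We have $\delta=\gamma\mu/2$, and the hypothesis reads

$$\gamma M\kappa\chi N\le1/1200.\tag{9}$$

We drop the iteration index and write $+$ for the next iterate. Let $\nabla f$ stack the local gradients, and let $\Pi$ be the orthogonal projection onto consensus vectors. Define

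$$\mathbf e=\mathbf x-\mathbf x^\star,\qquad\bar{\mathbf e}=\Pi\mathbf e,\qquad\mathbf u=\mathbf e-\bar{\mathbf e},\qquad\mathbf p=\gamma(\mathbf q+\nabla f(\mathbf x^\star)).$$

Note that $\Pi\mathbf p=0$. Set

$$\mathbf z=\big((I-A)^{1/2}\mathbf u,\ (A^\dagger)^{1/2}\mathbf p\big),\qquad X=\mathbf E\|\bar{\mathbf e}\|^2,\qquad Y=\mathbf E\|\mathbf z\|^2,$$

and $\Phi=\max\{X,200\kappa^2Y\}$. Its initial value is $\Phi_0$. The eigenvalue bounds give $\|\mathbf u\|\le\sqrt2\|\mathbf z\|$ and $\|A\mathbf u+\mathbf p\|\le\|\mathbf z\|$.

Let $\boldsymbol\xi=\mathbf g-\nabla f(\mathbf x)$ and $\mathbf r=\nabla f(\mathbf x^\star+\bar{\mathbf e})-\nabla f(\mathbf x^\star)$. Then (2) becomes

$$\mathbf e^+=\mathbf e-A\mathbf u-\mathbf p-\gamma(\mathbf r+\boldsymbol\xi+\mathbf w),\qquad\mathbf p^+=\mathbf p+A\mathbf u^+,$$

where

$$\mathbf w=\nabla f(\mathbf x)-\nabla f(\mathbf x^\star+\bar{\mathbf e})+h(\mathbf e^+-\mathbf e).$$

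Since $h\succeq0$, (2) also gives

$$\|\mathbf e^+-\mathbf e\|\le\gamma M(\|\bar{\mathbf e}\|+\|\mathbf u\|)+\gamma\|\boldsymbol\xi\|+\|\mathbf z\|.$$

With $h\preceq MI$, this yields $\|\mathbf w\|\le M(\gamma M\|\bar{\mathbf e}\|+3\|\mathbf z\|+\gamma\|\boldsymbol\xi\|)$.

Conditionally on the past, $\boldsymbol\xi$ is centered, with $\mathbf E\|\boldsymbol\xi\|^2\le N\nu$. Independence across agents gives $\mathbf E\|\Pi\boldsymbol\xi\|^2\le\nu$. By (9),

$$\omega:=\mathbf E\|\mathbf w\|^2\le3M^2(\gamma^2M^2X+9Y+\gamma^2N\nu)\le\frac{\mu^2}6\Phi+3M^2\gamma^2N\nu.\tag{10}$$

For the average, Assumption 1b) and (9) imply $\|\bar{\mathbf e}-\gamma\Pi\mathbf r\|^2\le(1-\frac32\gamma\mu)\|\bar{\mathbf e}\|^2$. Young's inequality with parameter $\gamma\mu/2$, followed by (10) and (9), gives

$$X^+\le(1-\gamma\mu)X+2\gamma^2\nu+\frac{3\gamma}\mu\,\omega\le(1-\delta)\Phi+4\gamma^2\nu.\tag{11}$$

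For the disagreement, consider an eigenvector of $A$ with eigenvalue $\lambda>0$. The corresponding two coordinates of $\mathbf z$ obey

$$z^+=\sqrt{1-\lambda}\begin{pmatrix}\sqrt{1-\lambda}&-\sqrt\lambda\\\sqrt\lambda&\sqrt{1-\lambda}\end{pmatrix}z-\gamma\begin{pmatrix}\sqrt{1-\lambda}\\\sqrt\lambda\end{pmatrix}(r+\xi+w).$$

The matrix is a rotation, and the column vector has unit length. Young's inequality with parameter $1/(4\chi)$ gives

$$Y^+\le\Big(1-\frac1{4\chi}\Big)Y+2\gamma^2N\nu+10\chi\gamma^2(M^2X+\omega).$$

Using (9) and (10), we obtain

$$200\kappa^2Y^+\le\Big(1-\frac1{8\chi}\Big)\Phi+600\kappa^2\gamma^2N\nu.\tag{12}$$

Let $F=8\gamma\nu/\mu=16\delta\nu/\mu^2$. The additive term in (11) equals $\delta F$, and by (9) the one in (12) is at most $F/(8\chi)$. Since $\delta\le1/(8\chi)$,

$$\max\{\Phi^+-F,0\}\le(1-\delta)\max\{\Phi-F,0\}.$$

Hence $\Phi_k\le(1-\delta)^k\Phi_0+F$. Finally, $\mathbf E\|\mathbf e\|^2\le X+2Y\le2\Phi$, which proves (5). ∎
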